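# Sharp Exponential Step Thresholds for the Euler Scheme with the Exact Lévy Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy score of Huang, Liu and Zhou replaces a jump-diffusion by an ordinary differential equation with the same marginals. They proved that its Euler discretization is first-order accurate, with an unspecified constant. We determine the exponential order of the number of steps needed with the exact score, for compound Poisson jump-diffusions on $\mathbb R^d$ without drift or interaction. In two models with standard Gaussian initial law, we compute the limiting total variation error on uniform grids. Convergence sets in when the logarithm of the number of steps passes the Chernoff information of one jump. The threshold is $e^{(1/8+o(1))R^2}$ for a fixed jump of length $R$, and $e^{(0.0298\ldots+o(1))d}$ for standard Gaussian jumps. Explicit Runge–Kutta methods with nonnegative coefficients and positive weights do not lower it. For jumps of length at most $R$ and any initial law smoothed by a standard Gaussian, we prove a matching upper bound in every dimension. No deterministic time grid improves its worst-case exponent for the Euler scheme. For sub-Gaussian jumps and such initial laws, adding a small rate of shortened jumps makes the number of steps polynomial.

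## 1. Introduction

The marginals of a diffusion process can be generated without noise, by transporting the initial law along a velocity field built from the score. This probability flow underlies deterministic generative samplers [1] and particle solvers for the Fokker–Planck equation [2]. Huang, Liu and Zhou [3] extended it to processes with jumps. For Brownian intensity $\sigma$ and a finite Lévy measure $\nu$, the density satisfies

$$
\partial_tp_t+\nabla\cdot(v_tp_t)=0,\qquad v_t=-\frac{\sigma^2}{2}\nabla\log p_t+\frac{J_t}{p_t},\qquad J_t(x)=\int\!\!\int_0^1 r\,p_t(x-\lambda r)\,d\lambda\,\nu(dr).\tag{1.1}
$$

The field $-J_t/p_t$ is the *Lévy score*. By [3, Section 3.3], Euler trajectories computed with a score of uniform error $\varepsilon$ stay within mean distance $O(\varepsilon)+O(\Delta t)$ of the exact flow. That theorem is proved on the torus, and its constants depend on bounds for the density and its derivatives.

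High-dimensional problems are a main motivation for score-based methods. It is therefore natural to ask whether the constant in $O(\Delta t)$ can be polynomial in the dimension and the jump size. We show that it cannot, even when $\varepsilon=0$, and we find the correct exponent.

A jump crosses a region of low density instantly, whereas the flow must carry the same mass through that region at high speed. On a coarse grid, almost every particle that attempts the crossing is thrown far past its destination and does not return.

**Contributions**

1. For a fixed jump and for Gaussian jumps, both with standard Gaussian initial law, Theorem 3.1 gives the limiting total variation error of the Euler scheme with $n$ uniform steps, at every noncritical exponential scale of $n$. The limit is $1-e^{-\tau}$, where $\tau$ is the time during which the Chernoff information of one jump exceeds $\log n$. The same quantity is a lower bound for all explicit Runge–Kutta methods with nonnegative coefficients and positive weights.

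2. Theorem 3.2 is an upper bound for every finite sub-Gaussian Lévy measure and every initial law smoothed by a standard Gaussian. For jumps of length at most $R$, it is $e^{R^2/8}/n$ times a polynomial in $d$, $R$, the jump rate and $\log n$.

3. Theorem 3.3 shows that no deterministic time grid improves the exponent $1/8$ for the Euler scheme. Below it, the worst-case error tends to $1$.

4. Under the assumptions of Theorem 3.2, Corollary 3.4 obtains a polynomial number of steps from the exact score of a slightly modified Lévy measure.

**Related works**

**Discretization of probability flows.** For diffusion models, Li, Wei, Chi and Chen [4] obtain a step count nearly linear in $d$, and Huang, Huang and Lin [5] treat Runge–Kutta solvers. Our upper bound follows [4] in comparing densities along one Euler step. Liu, Lai, Huang and Zhou [6] use the Lévy score in Langevin correctors and compute its radial form for Gaussian jumps. We know of no earlier lower bound on the number of steps for (1.1).

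**Transport between separated modes.** Máté and Fleuret [7] observed singular velocities for paths that shift mass between modes. Chemseddine, Wald, Duong and Steidl [8] quantified this in an example. Salmona et al. [9] proved that maps from a Gaussian to a well-separated mixture have exponentially large Lipschitz constants. Such estimates do not give a numerical lower bound, since one long step could land a particle in the next mode. We rule this out by a convexity argument.

**Failure of explicit schemes.** In [10, 11], rare trajectories make the moments of Euler approximations diverge although their laws converge weakly. In our examples a fixed fraction of the mass is lost. Xu and Li [12] study a different failure, the loss of regularity when the velocity is recomputed from the numerical density.

Two remarks delimit the results.

- We use the score of the true density, which is the case $\varepsilon=0$ of [3]. We do not analyze training, or retraining on the numerical particles.
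- The lower bounds concern the stated explicit methods on a grid shared by all particles. They do not cover implicit methods or steps adapted to each particle.

Section 2 fixes the models and schemes. Section 3 states and then proves the results. Section 4 gives examples, and Section 5 concludes.

## 2. Probability Flow of Compound Poisson Jump-Diffusions

### 2.1. The process and its Lévy score

Let $\gamma_a$ be the density of $N(0,aI_d)$. Fix $\sigma\in[0,1]$ and write $a=a_t=1+\sigma^2t$ for $t\in[0,1]$. Let $\nu$ be a finite measure of mass $\Lambda>0$, and consider

$$
X_t=X_0+\sigma B_t+\sum_{i=1}^{N_t}\xi_i,\qquad X_0\sim p_0=\mu*\gamma_1 .
$$

Here $\mu$ is any probability measure, $B$ is a Brownian motion, $N$ is a Poisson process of rate $\Lambda$, and the $\xi_i$ have law $\nu/\Lambda$. All are independent. The density of $X_t$ is

$$
p_t=e^{-\Lambda t}\sum_{j\ge0}\frac{t^j}{j!}\,\mu*\nu^{*j}*\gamma_a=:\mu_t*\gamma_a.\tag{2.1}
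$$

Since $\nabla\cdot J_t=\Lambda p_t-\nu*p_t$, it satisfies (1.1).

### 2.2. Explicit schemes

Let $h=1/n$, $t_k=kh$ and $x_0\sim p_0$. An explicit Runge–Kutta method with $S$ stages computes

$$
D_{k,i}=h\,v_{t_k+c_ih}\Big(x_k+\sum_{j<i}\alpha_{ij}D_{k,j}\Big),\qquad x_{k+1}=x_k+\sum_{i=1}^S\omega_iD_{k,i},
$$

where $c_1=0$, $c_i\in[0,1]$ and $\sum_i\omega_i=1$. We call it *positive* if all $\alpha_{ij}\ge0$ and all $\omega_i>0$. The Euler method, Heun's method and the classical fourth-order method are positive. With $d_{\rm TV}(P,Q)=\sup_E|P(E)-Q(E)|$, set

$$
\mathrm{err}_k=d_{\rm TV}(\mathrm{Law}(x_k),p_{t_k}),\qquad \mathcal E_n=\max_{k\le n}\mathrm{err}_k .
$$

### 2.3. Two models and their Chernoff information

Both models have $p_0=\gamma_1$ and $\Lambda=1$.

- **Model 1 (fixed jump).** Here $d=1$ and $\nu=\delta_R$. Put $\kappa(t)=1/(8a)$.
- **Model 2 (Gaussian jumps).** Here $\nu=\gamma_1$ and $R=\sqrt d$. Put $\kappa(t)=\frac12(q-1-\log q)$, where $q=(a+1)\log(1+1/a)>1$.

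In both cases, $\kappa(t)R^2$ is the Chernoff information [13] between the components with zero jumps and one jump:

$$
\kappa(t)R^2=-\log\min_{0\le s\le1}\int\gamma_a^{1-s}(\nu*\gamma_a)^s\,dx .
$$

The function $\kappa$ is positive and continuous. It is constant if $\sigma=0$ and strictly decreasing otherwise.

## 3. Number of Time Steps: Lower and Upper Bounds

### 3.1. The limiting error on uniform grids

**Theorem 3.1.** *Consider Model 1 or Model 2 with fixed $\sigma\in[0,1]$. Let $R\to\infty$, and let $n=n(R)\ge R^4$ satisfy*

$$
R^{-2}\log n\to\beta\in[0,\infty),\qquad\beta\ne\kappa(0).
$$

*Let $\tau$ be the length of $\{t\in[0,1]:\kappa(t)>\beta\}$.*

*(i) Every fixed positive Runge–Kutta method satisfies $\liminf\mathcal E_n\ge1-e^{-\tau}$.*

*(ii) The Euler method satisfies $\lim\mathcal E_n=1-e^{-\tau}$.*

The limit is the probability of a jump before time $\tau$. It is positive for $\beta<\kappa(0)$ and zero for $\beta>\kappa(0)$.

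### 3.2. A general upper bound and its optimality

Let $\tilde\nu$ be the image of $d\lambda\otimes\nu$ on $[0,1]\times\mathbb R^d$ under $(\lambda,r)\mapsto\lambda r$. Define

$$
M_t=\max\Big\{1,\ \sup_x\frac{\tilde\nu*\gamma_a(x)}{\Lambda\gamma_a(x)+\nu*\gamma_a(x)}\Big\},\qquad
L=d+\Lambda+\log\Big(1+\int e^{|r|^2/8}\nu(dr)\Big)+\log n .
$$

Convolving the defining inequality with a Gaussian shows that $M_t$ is nonincreasing. We call $\nu$ *sub-Gaussian* if the integral in $L$ is finite.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $d$, $n$, $\mu$, $\sigma\in[0,1]$ and all finite sub-Gaussian $\nu$, the Euler method satisfies*

$$
\mathcal E_n\le C M_0L^5/n .
$$

*If $\nu$ is supported in $\{|r|\le R\}$, then $M_t\le e^{R^2/(8a)}$. In Models 1 and 2, $M_t\le e^{\kappa(t)R^2}$.*

**Theorem 3.3.** *Fix $\sigma\in[0,1]$ and $0<\beta<1/8$. Let $d=\lceil R^3\rceil$, $p_0=\gamma_1$ and $\nu=\sum_{i=1}^d\delta_{Re_i}$. There is $c>0$ such that, for all large $R$, the Euler method on any deterministic grid $0=t_0<\dots<t_n=1$ with $n\le e^{\beta R^2}$ satisfies*

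$$
d_{\rm TV}(\mathrm{Law}(x_n),p_1)\ge1-e^{-c\sqrt R}.
$$

For this process and $\beta>1/8$, Theorem 3.2 gives vanishing error with $\lceil e^{\beta R^2}\rceil$ uniform steps.

### 3.3. A modified Lévy measure

Let $\nu'$ be the image of $d\lambda\otimes\nu$ under $(\lambda,r)\mapsto\lambda^2r$. The following construction is in the spirit of defensive mixtures in importance sampling [14].

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, run the Euler method with the exact velocity (1.1) of the process with Lévy measure $\nu+n^{-1/2}\nu'$. Then, with $p_t$ the density of the original process,*

$$
\max_{k\le n}d_{\rm TV}(\mathrm{Law}(x_k),p_{t_k})\le CL^5/\sqrt n .
$$

### 3.4. Proof of Theorem 3.2 and Corollary 3.4

In this subsection $c,C$ are absolute constants, and matrices carry the Frobenius norm. We begin with the error of one step.

**Lemma 3.5.** *Let $t=kh<1$ and $T(x)=x+hv_t(x)$. Then $d_{\rm TV}(T_\#p_t,p_{t+h})$ is at most $CM_tL^4h^2/t$ if $k\ge1$, and at most $CL^2h$ if $k=0$.*

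*Proof.* Write $p=p_t$, $v=v_t$ and $J=J_t$. Set

$$
w=1+\frac{\tilde\nu*p}{p},\qquad\bar N(x)=\mathbb E[N_t\mid X_t=x].
$$

Then $\int wp=1+\Lambda\le L$. For $t>0$, (2.1) gives $\nu*p=\bar Np/t$. Convolving the inequality that defines $M_t$ with $\mu_t$, we obtain

$$
w\le1+M_t(\Lambda+\bar N/t).\tag{3.1}
$$

**Step 1. Local bounds on the velocity.** For fixed $x$, put $W=x-u-\lambda r$ and

$$
\pi_x(du,d\lambda,dr)=p(x)^{-1}\gamma_a(W)\,\mu_t(du)\,d\lambda\,(\delta_0+\nu)(dr).
$$

This measure has mass $w(x)$. Its part $\pi_x^0$ coming from $\delta_0$ is a probability measure. Under $\pi_x^0$, the variable $W$ has the conditional law of the Gaussian part of $X_t$ given $X_t=x$.

Let $Q(x)=\int e^{(|r|^2+|W|^2)/8}d\pi_x$. Since $a\le2$,

$$
\int Qp\le2^{d/2}\Big(1+\int e^{|r|^2/8}d\nu\Big),\qquad\int e^{\bar N}p\le\mathbb Ee^{N_t}\le e^{2\Lambda}.
$$

By Markov's inequality, $G_0=\{Q\le e^{2L},\ \bar N\le2L\}$ has probability at least $1-2h^2$ under $p$.

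Fix $x\in G_0$ and put $Z=((|r|^2+|W|^2)/L)^{1/2}$. Jensen's inequality gives $\mathbb Ee^{Z^2/8}\le e^2$ under both $\pi_x^0$ and $\pi_x/w(x)$. For $|y|\le L^{-1/2}$ we have

$$
e^{-Z-1/2}\le\gamma_a(W+y)/\gamma_a(W)\le e^Z .
$$

Hence $p(x+y)\ge cp(x)$. Differentiation under the integral gives, at the point $x+y$,

$$
\sqrt L\,|\nabla p|+\|D^2p\|\le CLp(x),\qquad \sqrt L\,|J|+\|DJ\|\le CLw(x)p(x).
$$

Therefore

$$
|v(x)|\le C\sqrt L\,w(x),\qquad\sup_{|y|\le L^{-1/2}}\|Dv(x+y)\|\le CLw(x).\tag{3.2}
$$

**Step 2. Injectivity.** Let $G=G_0\cap\{hLw\le c\}$. For small $c$ and $x\in G$, we have $h|v(x)|\le L^{-1/2}/2$, and $h\|Dv\|\le1/2$ on the ball of radius $L^{-1/2}$ about $x$. Two points of $G$ with the same image under $T$ lie in such a ball, so they coincide. Put

$$
\Xi(x)=\log\frac{p_{t+h}(Tx)\det DT(x)}{p(x)},\qquad x\in G.
$$

The image of $\mathbf 1_G\min(1,e^\Xi)p$ under $T$ is dominated by both $T_\#p$ and $p_{t+h}$. Thus

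$$
d_{\rm TV}(T_\#p,p_{t+h})\le\int_{G^c}p+\int_G(-\Xi)_+\,p.\tag{3.3}
$$

**Step 3. The density ratio.** Let $t>0$ and $x\in G$, and abbreviate $v=v(x)$. By (2.1),

$$
\frac{p_{t+s}(x+sv)}{p(x)}=\mathbb E[e^{\phi(s)}\mid X_t=x],\qquad
\phi(s)=-\Lambda s+N_t\log\Big(1+\frac st\Big)+\log\frac{\gamma_{a+\sigma^2s}(W+sv)}{\gamma_a(W)} .
$$

Differentiating at $s=0$ and using (1.1) gives $\mathbb E[\phi'(0)\mid X_t=x]=-\nabla\cdot v$. Moreover,

$$
\phi''(s)=-\frac{N_t}{(t+s)^2}+\frac{d\sigma^4}{2(a+\sigma^2s)^2}-\frac{|av-\sigma^2W|^2}{(a+\sigma^2s)^3}\ge-\frac{N_t}{t^2}-2|v|^2-2|W|^2 .\tag{3.4}
$$

We also have $\mathbb E[|W|^2\mid X_t=x]\le CL$ and $\log\det(I+hDv)\ge h\nabla\cdot v-h^2\|Dv\|^2$. Apply Jensen's inequality and Taylor's formula. The first-order terms cancel, and (3.2) yields

$$
\Xi\ge-Ch^2(L^2w^2+\bar N/t^2)\qquad\text{on }G.
$$

**Step 4. Integration.** Since $\int\bar Np=\Lambda t$, the right side of (3.3) is at most

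$$
2h^2+C\int_{G_0}\min(1,h^2L^2w^2)\,p+Ch^2\Lambda/t.\tag{3.5}
$$

On $G_0$, (3.1) gives $w\le3M_tL/t$. Together with $\int wp\le L$, this proves the bound for $k\ge1$.

For $t=0$, bound $p_s$ from below by the term $j=0$ in (2.1). Step 3 then applies without the term containing $N_t$, and now $\mathbb E[\phi'(0)\mid X_0=x]=-\nabla\cdot v-\nu*p/p$. The last term of (3.5) is replaced by $h\Lambda$. The inequality $\min(1,u^2)\le u$ gives the bound $CL^2h$. ∎

*Proof of Theorem 3.2.* Pushforward does not increase total variation, so the errors in Lemma 3.5 add. Since $\sum_{k=1}^{n-1}h^2/t_k\le hL$, the first assertion follows.

For $|r|\le R$ and $\lambda\in[0,1]$,

$$
\gamma_a(x-\lambda r)=e^{\lambda(1-\lambda)|r|^2/(2a)}\gamma_a(x)^{1-\lambda}\gamma_a(x-r)^\lambda\le e^{R^2/(8a)}\big(\gamma_a(x)+\gamma_a(x-r)\big).
$$

Integration gives the bound on $M_t$ for bounded jumps, including Model 1.

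In Model 2, $\tilde\nu*\gamma_a=\int_0^1\gamma_{a+\lambda^2}\,d\lambda$. For $u\in[a,a+1]$, the ratio $\gamma_u/\gamma_a$ is nondecreasing in $|x|$ and $\gamma_u/\gamma_{a+1}$ is nonincreasing. Hence $\gamma_u/\max(\gamma_a,\gamma_{a+1})$ is largest where $\gamma_a=\gamma_{a+1}$, namely at $|x|^2=daq$. There its maximum over $u$ is attained at $u=aq$ and equals $e^{\kappa(t)d}$. ∎

*Proof of Corollary 3.4.* Let $U,U'$ be independent and uniform on $[0,1]$. The densities of $U$, $UU'^2$ and $U^2$ are $1$, $\lambda^{-1/2}-1$ and $\frac12\lambda^{-1/2}$. Therefore $\tilde\nu+\widetilde{\nu'}=2\nu'$.

Put $\delta=n^{-1/2}$ and $\nu_\delta=\nu+\delta\nu'$. Then $\widetilde{\nu_\delta}\le2\nu'\le(2/\delta)\nu_\delta$. So the modified process has $M_0\le2/\delta$, and its value of $L$ is at most $3L$. Theorem 3.2 bounds its discretization error by $CL^5/(\delta n)$. The two processes can be coupled to agree unless an added jump occurs, which has probability at most $\delta\Lambda$. ∎

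### 3.5. Proof of Theorem 3.1

From now on $R$ is large. Constants may depend on the method and on fixed parameters, but not on $R$, $t$ or the grid. A quantity is *negligible* if it is uniformly $O(e^{-cR^2})$.

Both models reduce to a scalar equation $\dot y=V_t(y)$. In Model 1, take $y=x$. In Model 2, take $y=|x|$, so that $v_t(x)=V_t(|x|)x/|x|$ by rotational invariance. Lemma 3.6 shows that $V_t\ge0$ in this case. Positive methods therefore preserve rays, and total variation can be computed from the radial laws.

Let $f_j$ and $F_j$ be the density and distribution function of $y$ under $\nu^{*j}*\gamma_a$. Write $f=f_0$, $F=F_0$, $\psi=-\log f$ and $m=m_t=F/f$. We use three reference points.

| | Left endpoint $y_-$ | Centre $\bar y_t$ of $f$ | Point $y_t^*$ where $f_0=f_1$ |
|---|---|---|---|
| Model 1 | $-R$ | $0$ | $R/2$ |
| Model 2 | $R/2$ | $R\sqrt a$ | $R\sqrt{aq}$ |

On $[y_-,y_t^*]$ we have $\frac12\le\psi''\le C$ and $|\psi'|\le CR$. On the same interval, with absolute constants,

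$$
m\ge\frac cR,\qquad\frac cR\le\frac{m'}m\le CR,\qquad\frac c{R^2}\le\frac{m''}m\le CR^2.\tag{3.6}
$$

To check the lower bounds in Model 1, note that $m(y)=\int_0^\infty e^{(ys-s^2/2)/a}ds$ is increasing and log-convex, with $m(-R)\asymp R^{-1}$ and $m'(-R)\asymp R^{-2}$. In Model 2,

$$
m(y)=y\int_0^1s^{d-1}e^{y^2(1-s^2)/(2a)}ds=\frac yd+\frac{y^3}{ad(d+2)}+\cdots
$$

is an odd power series with positive coefficients. Thus $m\ge y/d$, $m'\ge m/y$ and $m''\ge6(m-y/d)/y^2\ge cm/y^2$. In both models the upper bounds follow from $m'=1+\psi'm$.

The explicit form of $f$, with Stirling's formula in Model 2, also gives

$$
m(\bar y_t)\le C,\qquad\log m(y_t^*)=\kappa(t)R^2+O(1).\tag{3.7}
$$

Fix a small $\theta>0$ and put $b_t=y_t^*-\theta R$. This is nondecreasing in $t$. By (3.6) and (3.7), we may assume that $b_t\ge\bar y_t+cR$ and $m(b_t)\ge e^{cR^2}$ for all $t\in[0,1]$.

**Lemma 3.6.** *(a) In Model 2, $V_t\ge0$. In Model 1, $V_t\ge-2R$ on $[-R,\infty)$.*

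*(b) On $[y_-,b_t]$,*

$$
V_t(y)=\frac{\sigma^2y}{2a}+m(y)(1+\zeta(y)),
$$

*where $\zeta,\zeta',\zeta''$ are negligible. On this interval $V_t$ is increasing and convex, and $\log V_t$ is convex where $V_t\ge R^4$.*

*Proof.* By the formula for $\nabla\cdot J_t$, the jump flux through the level $y$ is

$$
e^{-t}\sum_{j\ge0}\frac{t^j}{j!}(F_j-F_{j+1})\ge0 .
$$

(a) In Model 2, $p_t$ is radially decreasing, so the diffusion velocity is also nonnegative. In Model 1, let $j_0$ be the least nonnegative integer with $j_0R\ge y$. Comparing terms in (2.1), the conditional probability of $j_0+i$ jumps given $X_t=y$ is at most $1/i!$. Hence $\bar N(y)\le j_0+e$. For $y\ge-R$ this gives $\partial_y\log p_t=(R\bar N-y)/a\le4R$, and (a) follows.

(b) Put $\ell_j=f_j/f$. In Models 1 and 2 respectively,

$$
\log\ell_j=\frac{jR}a\Big(y-\frac{jR}2\Big),\qquad
\log\ell_j=\frac j{2a(a+j)}\Big(y^2-da\,\frac{a+j}j\log\Big(1+\frac ja\Big)\Big).
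$$

The function $(1+1/s)\log(1+s)$ is increasing. So in both cases $\ell_j\le e^{-\theta R^2/12}$ for all $j\ge1$ and $y\le b_t$. On $[y_-,b_t]$, each derivative in $y$ or $t$ costs a factor polynomial in $j$ and $R$. Thus

$$
g=\sum_{j\ge1}\frac{t^j}{j!}\ell_j,\qquad\hat g=\sum_{j\ge1}\Big(\frac{t^j}{j!}-\frac{t^{j-1}}{(j-1)!}\Big)\ell_j
$$

are negligible for $y\le b_t$, and their derivatives up to order three are negligible on $[y_-,b_t]$.

The true density of $y$ is $e^{-t}f(1+g)$. The jump flux is $e^{-t}F(1+\chi)$, where $\chi(y)=F(y)^{-1}\int_{u\le y}f\hat g\,du$. Therefore

$$
V_t=\frac{\sigma^2y}{2a}-\frac{\sigma^2g'}{2(1+g)}+m\,\frac{1+\chi}{1+g}.
$$

The function $\chi$ is negligible. So are $\chi'$ and $\chi''$, by $\chi'=(\hat g-\chi)/m$ and (3.6). This proves the expansion, and (3.6) then gives $V_t',V_t''>0$. Finally,

$$
\log V_t=\psi+\log F+\log\Big(1+\zeta+\frac{\sigma^2y}{2am}\Big).
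$$

Where $V_t\ge R^4$, we have $m\ge R^4/2$. By (3.6) and $(\log F)'=1/m$, the last two terms then have second derivatives $O(1/R)$. Since $\psi''\ge1/2$, the claim follows. ∎

Put $A=\sqrt{\log R}$, and let $\underline y_k$ be the numerical trajectory started at $\bar y_0-A$.

**Lemma 3.7.** *Consider either a positive method with uniform step $h\le R^{-4}$ in either model, or the Euler method on any grid in Model 1. Write $h_k=t_{k+1}-t_k$.*

*(a) Each iterate and stage point of the trajectory $\underline y_k$, at its time $t$, lies in $[y_-+1,\bar y_t-A/2]$.*

*(b) For the Euler method, let $H_k$ be the event that $y_0\ge\underline y_0$ and $y_j\le b_{t_j}$ for all $j\le k$. On $[\underline y_k,b_{t_k}]$, the measure $\mathbb P(H_k,\ y_k\in\cdot)$ has density at least*

$$
\exp\Big(-o(1)-\frac d4\sum_{j<k}h_j^2\Big)\rho_{t_k},\qquad\rho_t:=e^{-t}f,
$$

*where $o(1)$ is uniform in $k$ and in the grid.*

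*Proof.* (a) On $[y_-,\bar y_t]$, Lemma 3.6 and (3.7) give

$$
\frac{\sigma^2y}{2a}\le V_t(y)\le\frac{d\bar y_t}{dt}+C.
$$

We argue by induction over stages and steps. In the uniform case, stage points lie within $O(Rh)$ of the current iterate, and the quadrature error for $d\bar y_t/dt$ is $O(Rh^2)$ per step. In the other case, there are no intermediate stages and $\bar y_t=0$. So the upper bound gives $\underline y_k-\bar y_{t_k}\le-A+Ct_k$. The lower bound gives $\underline y_k\ge-Ae^{t_k}$ in Model 1 and $\underline y_k\ge R-A$ in Model 2. These estimates keep all points in the stated interval and close the induction.

(b) Write $t=t_k$, $h=h_k$ and $T(y)=y+hV_t(y)$. This map is increasing on $[\underline y_k,b_t]$. Its image contains $[\underline y_{k+1},b_{t+h}]$, because $V_t(b_t)$ is exponentially large and $db_t/dt=O(R)$.

For $y$ in this interval, put $\phi(s)=\log\rho_{t+s}(y+sV_t(y))$. The computation in (3.4), with the concavity of $(d-1)\log y$ in Model 2, gives $\phi''\le d/2$. The continuity equation for $\rho_t(1+g)$ gives

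$$
\phi'(0)+V_t'=-\frac{\partial_tg+V_tg'}{1+g}\le o(1).
$$

Here we used that $\partial_tg$ and $g'$ are negligible, $g'\ge0$ and $V_t\ge-2R$. Since $\log T'\le hV_t'$,

$$
\rho_{t+h}(Ty)\,T'(y)\le e^{o(1)h+dh^2/4}\rho_t(y).
$$

The claim follows by change of variables and induction on $k$. ∎

*Proof of Theorem 3.1(i).* We may assume $\tau>0$. Fix $\tau'\in(0,\tau)$, so that $\kappa(\tau')>\beta$. Let $K$ be the last index with $t_K\le\tau'$.

**Step 1. Where the increments become large.** Define $z_0$ by $m_0(z_0)=n$, and put $z_t=\sqrt a\,z_0$. By scaling, $m_t(z_t)=\sqrt a\,n$. If $\theta$ is small enough, (3.6) and (3.7) give

$$
\bar y_t<z_t\le b_t-\theta R\qquad(t\le\tau').
$$

The function $z_t$ is nondecreasing and $CR$-Lipschitz. On $[z_t,b_t]$ we have $(\log m)'\ge0$ and $(\log m)''=\psi''-m'/m^2\ge1/3$. Lemma 3.6 now yields

$$
hV_t\le2\ \text{ on }[y_-,z_t],\qquad hV_t(y)\ge\tfrac12e^{(y-z_t)^2/6}\ \text{ on }[z_t,b_t].\tag{3.8}
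$$

**Step 2. Convexity in the initial point.** List the stages $\iota=(k,i)$ in the order in which they are computed, up to and including $(K,1)$. Let $t_\iota$ and $Y_\iota$ be the time and argument of a stage, so that $D_\iota=hV_{t_\iota}(Y_\iota)$. Regard $Y_\iota$ and $D_\iota$ as functions of $y_0\in I=[\bar y_0-A,\bar y_0+A]$. For a small fixed $\eta>0$, put

$$
I_\iota=\{y_0\in I:\ D_{\iota'}\le\eta R\text{ for every earlier stage }\iota'\}.
$$

We claim that $I_\iota$ is a closed interval containing the left endpoint of $I$. We also claim that, on $I_\iota$, both $Y_\iota$ and $D_\iota$ are increasing and convex, and $y_-+1\le Y_\iota\le b_{t_\iota}$.

For the first stage this follows from Lemma 3.6(b). Suppose it holds for all stages before $\iota$. At the left endpoint of $I$, all increments are $O(Rh)$ by Lemma 3.7(a). This and monotonicity give the claim about $I_\iota$.

The function $Y_\iota$ is $y_0$ plus a nonnegative combination of earlier increments, so it is increasing and convex. Its lower bound follows from Lemma 3.7(a). For the upper bound, let $(k,1)$ be the last first stage preceding $\iota$. Since $D_{k,1}\le\eta R$, (3.8) gives $y_k\le z_{t_k}+C\sqrt{\log R}$. If $\eta$ is small compared with $\theta$, then

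$$
Y_\iota\le z_{t_k}+C\sqrt{\log R}+C\eta R\le b_{t_k}\le b_{t_\iota}.
$$

Lemma 3.6(b) now gives the claim about $D_\iota$.

**Step 3. Increments of intermediate size occur in only one step.** Put

$$
G_\iota=\{y_0\in I_\iota:\sqrt R\le D_\iota\le\eta R\}.
$$

Suppose $y_0\in G_{k,i}$. Then $y_k\ge z_{t_k}-2\max_l\sum_j\alpha_{lj}$. Otherwise, induction and (3.8) would keep all stage points up to $(k,i)$ below $z_{t_k}$, with increments at most $2$.

If also $y_0\in I_{k+1,1}$, Lemma 3.6(a) gives

$$
y_{k+1}\ge z_{t_k}-C+\omega_i\sqrt R-2Rh\ge z_{t_{k+1}}+c\sqrt R .
$$

By (3.8), $D_{k+1,1}>\eta R$. So $y_0$ lies in no $G_\iota$ belonging to a later step. Each point therefore lies in at most $S$ of these sets, and their lengths satisfy

$$
\sum_\iota|G_\iota|\le2AS.\tag{3.9}
$$

**Step 4. The first large increment is almost always too large.** Put

$$
E_\iota=\{y_0\in I_\iota:\eta R<D_\iota\le R\log R\}.
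$$

On $G_\iota\cup E_\iota$ we have $V_{t_\iota}(Y_\iota)\ge R^4$. By Step 2 and Lemma 3.6(b), $\log D_\iota$ is increasing and convex there. If $E_\iota$ is nonempty, then $D_\iota$ takes every value in $[\sqrt R,\eta R]$ on $G_\iota$, because it is $O(Rh)$ at the left endpoint of $I$. Comparing chord slopes gives

$$
|E_\iota|\le\frac{\log(\eta^{-1}\log R)}{\log(\eta\sqrt R)}\,|G_\iota| .
$$

By (3.9), $\sum_\iota|E_\iota|\le C\log\log R/\sqrt{\log R}$, regardless of the number of steps. The density of $y_0$ is bounded uniformly in $R$, and $\mathbb P(y_0\notin I)\to0$. Hence $y_0\in I\setminus\bigcup_\iota E_\iota$ with probability tending to $1$.

**Step 5. Comparison with the true law.** Take such a $y_0$. If $y_0\in I_{K,1}$, then $y_K\le b_{t_K}$.

Otherwise, the first increment exceeding $\eta R$ occurs at a stage $(k,i)$ with $k<K$, and it exceeds $R\log R$. Since $y_k\ge y_-+1$, induction with Lemma 3.6(a) shows that all subsequent stage points remain above $y_-$ and all subsequent increments are at least $-2Rh$. Thus $y_K\ge\omega_iR\log R-4R$.

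Writing $\omega=\min_i\omega_i$, we have proved

$$
\mathbb P\big(y^*_{t_K}\le y_K\le\tfrac12\omega R\log R\big)\to0.\tag{3.10}
$$

Under the true law, given $j\ge1$ jumps, $y/R$ concentrates at $j$ in Model 1 and at $\sqrt{a+j}$ in Model 2. Both values exceed $y_t^*/R$. So the true probability of the interval in (3.10) tends to $1-e^{-\tau'}$. Letting $\tau'\uparrow\tau$ proves (i). ∎

*Proof of Theorem 3.1(ii).* Here $L=O(R^2)$. If $\beta>\kappa(0)$, Theorem 3.2 gives $\mathcal E_n\to0$.

Suppose $\beta<\kappa(0)$. We have $d\sum_jh_j^2=dh\to0$. By Lemma 3.7(a), $f$ gives mass $1-o(1)$ to $[\underline y_k,b_{t_k}]$. The true density dominates $\rho_t$, so Lemma 3.7(b) gives

$$
\mathrm{err}_k\le1-e^{-t_k}+o(1)
$$

uniformly in $k$. This is the required upper bound if $\tau=1$.

If $\tau<1$, fix $\tau''\in(\tau,1)$. Then $\kappa(\tau'')<\beta$. By Lemma 3.5, all steps starting after $\tau''$ together add at most $Ce^{\kappa(\tau'')R^2}L^5/n=o(1)$ to the error. Hence $\limsup\mathcal E_n\le1-e^{-\tau''}$. Let $\tau''\downarrow\tau$ and apply (i). ∎

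**Remark 3.8.** When $\beta<\kappa(0)$, (3.10) also bounds the trajectory error considered in [3]. The true one-jump component concentrates at distance at least $cR$ from the complement of the interval in (3.10). So $\mathbb E|X-x_K|\ge cR$ for every coupling with $X\sim p_{t_K}$. Any estimate of this error by $C_R\Delta t$, valid for all uniform grids, must therefore have $C_R\ge e^{(\kappa(0)-o(1))R^2}$.

### 3.6. Proof of Theorem 3.3

The density $p_t$ is a product. By (1.1), the $i$th component of the velocity is $V_t(x^{(i)})$, with $V_t$ from Model 1. The numerical coordinates are therefore independent copies of the Euler scheme for Model 1. We first study one of them.

Choose $\tau'\in(0,1)$ with $\kappa(\tau')>\beta$. Call a step *long* if $t_k\le\tau'$ and $h_k\ge\tau'/(2n)$. Long steps have total length at least $\tau'/2$.

For a long step, take $f$ at time $t_k$ and define $z>0$ by

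$$
f(z)=\frac{h_k}{4R^{3/2}}.
$$

Since $h_k\ge ce^{-\beta R^2}$, we have $z\le b_{t_k}-1$ if $\theta$ is small enough. On $[z,z+1/R]$ we have $F\ge1/2$ and $cf(z)\le f\le f(z)$. Lemma 3.6(b) thus gives $h_kV_{t_k}\ge R^{3/2}$ on this interval. By Lemma 3.7(b), in dimension one and with $\sum_jh_j^2\le1$,

$$
\mathbb P\big(H_k,\ y_k\in[z,z+1/R]\big)\ge c\,h_kR^{-5/2}.
$$

On this event $y_{k+1}\ge R^{3/2}$, so $H_{k+1}$ fails. The events for different long steps are therefore disjoint. On each of them, Lemma 3.6(a) gives $y_n\ge R^{3/2}-2R$. Summing over long steps,

$$
\mathbb P(y_n\ge R^{3/2}/2)\ge cR^{-5/2}.
$$

At least one of the $\lceil R^3\rceil$ numerical coordinates thus reaches $R^{3/2}/2$ with probability at least $1-e^{-c\sqrt R}$.

For the true process, $\mathbb E\exp(X_1^{(i)}/R)\le C$. The same event therefore has probability at most $Cde^{-\sqrt R/2}$. Subtracting and decreasing $c$ proves the theorem. ∎

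## 4. Examples

**Example 1 (Small noise).** Consider unit jumps at rate one on the line, with initial law $N(0,\varsigma^2)$ and Brownian intensity $\varsigma$. Rescaling gives Model 1 with $R=1/\varsigma$ and $\sigma=1$. With $n=\lceil e^{\beta/\varsigma^2}\rceil$ Euler steps,

$$
\lim_{\varsigma\to0}\mathcal E_n=
\begin{cases}
1-e^{-1},&0<\beta\le1/16,\\
1-e^{1-1/(8\beta)},&1/16<\beta<1/8,\\
0,&\beta>1/8.
\end{cases}
$$

**Example 2 (A common shock).** Let $p_0=\gamma_1$ on $\mathbb R^d$, and let all coordinates increase by $1$ at the times of a single Poisson process of rate one. The component along $(1,\dots,1)$ is Model 1 with $R=\sqrt d$. Theorems 3.1(i) and 3.2 give the threshold $e^{(1/8+o(1))d}$ for uniform Euler steps, although each coordinate jumps by only one initial standard deviation.

**Example 3 (Gaussian jumps).** In Model 2, the Lévy measure is smooth, symmetric and log-concave. The threshold for uniform Euler steps is nevertheless $e^{(\kappa(0)+o(1))d}$, where

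$$
\kappa(0)=\tfrac12\big(2\log2-1-\log(2\log2)\big)=0.0298\ldots
$$

With the modified measure of Corollary 3.4, total variation error $\epsilon$ is reached in $O(d^{10}\epsilon^{-2})$ steps, up to logarithmic factors.

## 5. Conclusions

The first-order estimate for the Euler scheme with the exact Lévy score cannot hold with a constant polynomial in the dimension and the jump size. In the two models studied, the Chernoff information of one jump determines both the step threshold and the limiting error below it, and positive Runge–Kutta methods do no better. For jumps of length at most $R$ and initial laws smoothed by a standard Gaussian, the worst-case factor $e^{R^2/8}$ has the optimal exponent over all deterministic Euler grids. A small change in the Lévy measure removes this factor. We have not addressed whether the modified score can be learned with polynomially many samples, or whether retraining on the numerical particles changes the threshold.
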